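# The Critical Line Search Accuracy of Modified Dai-Liao and Related Conjugate Gradient Methods on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Dai-Liao and Li-Tang-Wei methods generate descent directions for every steplength, and they terminate on strictly convex quadratics when the line search is exact. We determine how accurate the line search must be for them to remain faster than steepest descent. On quadratics with large condition number $\kappa$, without restarts and for a fixed small target error, the critical strong Wolfe parameter has order $(\log\kappa)/\kappa$. Below this order, $\kappa^{1/2+o(1)}$ iterations suffice. Above it, order $\kappa$ iterations may be needed in three variables. The same threshold holds for a family containing the Hestenes-Stiefel formula and the untruncated Hager-Zhang and Dai-Kou formulas. For the two modified methods and every strong Wolfe parameter in $(0,1/4]$, we also determine, up to constants, the worst-case number of digits gained in $k\ge\kappa^{1/2+\vartheta}$ iterations, where $\vartheta>0$ is fixed.

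## 1. Introduction

A conjugate gradient method for minimizing a smooth function $f:\mathbf R^n\to\mathbf R$ produces points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The accuracy of the steplength is usually controlled by the strong Wolfe curvature condition

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.2}$$

If $f$ is a strictly convex quadratic, (1.2) says that $\alpha_k$ has relative error at most $\sigma$. For $\sigma=0$, the usual formulas reduce to the linear method of Hestenes and Stiefel [1]. That method reduces the error in $f$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is the condition number. Steepest descent may need order $\kappa\log(1/\varepsilon)$.

Many formulas have been designed for $\sigma>0$. Nazareth's recurrence [2] keeps conjugacy on quadratics, while the formulas in [3–6] secure descent. Zhang, Xiao, and Wei [7] added a third term to the directions of Dai and Liao [8] and of Li, Tang, and Wei [9]. Their methods, called MDL and MLTW, satisfy $g_k^Td_k=-\|g_k\|^2$ regardless of the line search. However, their only result on speed, quadratic termination [7, Theorem 4.6], requires exact steps, whereas their experiments use the curvature parameter $0.1$. We ask how much of that speed survives when the steps are inexact.

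The closest earlier results are as follows. Crowder and Wolfe [10] and Powell [11] showed that a nonstandard initial direction can replace termination by linear convergence. Lenard [12] studied restarted methods with inaccurate line searches. Greenbaum [13] showed that the linear method retains Chebyshev-type bounds under sufficiently small perturbations. Das Gupta et al. [14] obtained worst-case bounds on smooth strongly convex functions under exact line search and left inexact searches for future work. To our knowledge, the order of the admissible steplength error, as a function of $\kappa$, has not been determined for the formulas considered here.

We show that on quadratics, for fixed small $\varepsilon$ and without restarts, this order is $(\log\kappa)/\kappa$. The lower bound comes from a long sequence of tiny errors whose effects reinforce each other. For MDL and MLTW we prove more. Let $E_k(\kappa,\sigma)$ be the worst relative error in $f$ after $k$ iterations on quadratics with condition number at most $\kappa$. For large $\kappa$, $0<\sigma\le1/4$, and $k\ge\kappa^{1/2+\vartheta}$,

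$$1+\log\frac1{E_k(\kappa,\sigma)}\ \asymp\ \min\left\{\frac{k}{\sqrt\kappa},\ 1+\frac{\log(1/\sigma)}{1+\sigma\kappa}+\frac k\kappa\right\}, \tag{1.3}$$

with constants depending only on $\vartheta>0$.

Section 2 describes the methods and their recurrences. Sections 3 and 4 give the upper and lower bounds that locate the threshold. Section 5 proves (1.3).

## 2. Conjugate Gradient Methods with Inexact Line Search

Two assumptions are in force throughout.

*Assumption 2.1.* The objective is $f(x)=\frac12x^TAx$, where $A$ is symmetric and $I\preceq A\preceq\kappa I$. The starting point is $x_0\ne0$.

*Assumption 2.2.* Every steplength satisfies (1.2), where $0<\sigma\le1/4$.

The methods below and condition (1.2) are invariant under translation and under multiplication of $f$ by a positive constant. Thus Assumption 2.1 covers all strictly convex quadratics with condition number at most $\kappa$. We put

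$$K=\sigma\kappa .$$

### 2.1. MDL and MLTW Directions

Let $\xi_k=g_{k+1}^Td_k/d_k^Ty_k$. The MDL direction with parameter $t\ge0$ is

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}d_k-\xi_k(y_k-ts_k). \tag{2.1}$$

Since $s_k=\alpha_kd_k$, the terms containing $t$ cancel. Hence (2.1) is the three-term Hestenes-Stiefel direction of [6], whatever the value of $t$. MLTW corrects $y_k$ by a term involving function values. This correction vanishes on quadratics, so MLTW and MDL coincide here.

### 2.2. A Two-Parameter Family

For fixed real numbers $\omega$ and $\nu$, consider

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k-\omega\xi_k\|y_k\|^2}{d_k^Ty_k}\,d_k-\nu\xi_ky_k. \tag{2.2}$$

The choice $(\omega,\nu)=(0,1)$ gives MDL, and $(0,0)$ gives the Hestenes-Stiefel method. The choices $(2,0)$ and $(1,0)$ give the untruncated formulas of Hager and Zhang [4] and of Dai and Kou [5]. The choice $(2,-1)$ gives Shanno's scaled memoryless BFGS direction [3], up to a positive factor.

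A *run* is a sequence generated by (1.1), (1.2), and (2.2). It continues as long as $g_k\neq0$ and $d_k$ is a descent direction. We set $\mu=\omega+\nu$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\omega,\nu$ and may change from line to line.

For a descent direction $d_k$, define

$$\begin{gathered}
F_k=2f(x_k),\quad G_k=\|g_k\|^2,\quad D_k=-g_k^Td_k,\quad p_k=d_k/D_k,\\
\tau_k=\frac1{p_k^TAp_k},\quad v_k=\tau_kAp_k,\quad \Delta_k=G_k+g_k^Tv_k,\\
P_k=F_k\|p_k\|^2,\qquad J_k=P_k+p_k^Tx_k .
\end{gathered}$$

Then $g_k^Tp_k=-1$, $p_k^Tv_k=1$, and $\Delta_0=0$. Assumption 2.1 gives

$$F_k\le G_k\le\kappa F_k,\qquad \|v_k\|^2\le\kappa\tau_k,\qquad \tau_k\le\frac{F_k}{P_k},\qquad |J_k-P_k|\le\sqrt{P_k}. \tag{2.3}$$

The steps allowed by (1.2) are exactly $s_k=(1+e_k)\tau_kp_k$ with $|e_k|\le\sigma$. They satisfy

$$g_{k+1}=g_k+(1+e_k)v_k,\qquad g_{k+1}^Tp_k=e_k,\qquad F_{k+1}=F_k-(1-e_k^2)\tau_k. \tag{2.4}$$

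In particular, $f(x_{k+1})-f(x_k)$ is at most both $\frac38g_k^Ts_k$ and $-\frac3{10}\|s_k\|^2$. Thus, for any decrease parameter $\delta<\sigma$, these steps are accepted by the strong Wolfe search and by the search (3.7)-(3.8) of [7].

**Lemma 2.3.** *Omit the index $k$ and denote the index $k+1$ by a prime. Suppose that $D>0$ and $g'\ne0$, and put $a=g'^Tv/G'$. Then*

$$g'^Tg=(1+e)\Delta-eG,\qquad (1+e)a=1-\frac{g'^Tg}{G'}, \tag{2.5}$$

$$D'=G'-(1-\nu)eaG'+\omega e^2\|v\|^2. \tag{2.6}$$

*If also $D'>0$, put $b=(aG'-\omega e\|v\|^2)/D'$. Then*

$$p'=bp-\frac{g'+\nu ev}{D'},\qquad p'^Tv=-\frac{\mu e\|v\|^2}{D'}, \tag{2.7}$$

$$\Delta'=G'-D'-\mu eb\frac{\tau'}{\tau}\|v\|^2-\nu e\,v^Tv', \tag{2.8}$$

$$\|p'\|^2=b^2\|p\|^2-\frac{2(1+\nu)eb}{D'}+\frac{\|g'+\nu ev\|^2}{D'^2}, \tag{2.9}$$

$$p'^Tx'=b\left(p^Tx+(1+e)\tau\|p\|^2\right)-\frac{F'+\nu e^2\tau}{D'}. \tag{2.10}$$

*Proof.* Taking inner products of $g'=g+(1+e)v$ with $g$ and $g'$ gives (2.5). By (2.4), formula (2.2) reads

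$$d'=-g'+(g'^Tv-\omega e\|v\|^2)p-\nu ev .$$

This gives (2.6) and (2.7). For (2.8), take the inner product of $g'=D'(bp-p')-\nu ev$ with $v'$, and use $p^Tv'=(\tau'/\tau)p'^Tv$. The last two identities follow from (2.7), because $p^T(g'+\nu ev)=(1+\nu)e$, $g'^Tx'=F'$, and $v^Tx'=\tau e$. □

For the linear method, $J_k=0$ is equivalent to an identity of Hestenes and Stiefel for the Euclidean error [1]; see also [15]. We use the fact that exact steps also preserve nonzero values of $J_k$.

**Lemma 2.4.** *Suppose that $D_m>0$, $P_m\ge16$, and $e_k=0$ for all $k\ge m-1$, where $m\ge1$. Then the run is infinite, $b_k=1$ for $k\ge m$, and*

$$F_k\ge F_m\exp(-4k/P_m)\qquad\text{for all }k\ge0 .$$

*Proof.* By (2.6) and (2.8), $\Delta_m=0$. Suppose that $k\ge m$, $D_k>0$, $\Delta_k=0$, and $J_k=J_m$. By (2.3), $P_k+\sqrt{P_k}\ge P_m-\sqrt{P_m}$. Hence $P_k\ge(\sqrt{P_m}-1)^2\ge P_m/2$, and

$$F_{k+1}\ge(1-2/P_m)F_k>0 .$$

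Lemma 2.3 now gives $D_{k+1}=G_{k+1}$, $b_k=1$, and $\Delta_{k+1}=0$. Equations (2.9) and (2.10) give $J_{k+1}=J_k$, which completes the induction. For $k<m$, use $F_k\ge F_m$. □

## 3. Methods below the Critical Tolerance

Suppose that a run has produced $x_0,\dots,x_N$, with $F_N\ge\varepsilon F_0$ and $0<\varepsilon<1$. Set $\tau_{-1}=0$ and $B_{-1}=1$. For $0\le k<N$, put

$$w_k=\frac{\tau_{k-1}+\tau_k}{F_{k+1}},\qquad B_k=1+|a_k|+Kw_k,\qquad \eta_k=B_{k-1}Kw_k .$$

The first lemma bounds the effect of the errors in terms of the progress made.

**Lemma 3.1.** *There are constants $C_1\ge1$ and $c_1>0$ with the following property. Let $\Gamma=\prod_{k<N}(1+C_1Kw_k)$, and suppose that $\sigma\Gamma\le c_1$. Then, for $0\le k<N$,*

$$\begin{gathered}
B_k\le\min\{2+C_1\eta_k,\,2\Gamma\},\qquad \left|\frac{D_{k+1}}{G_{k+1}}-1\right|\le C\sigma B_k\le\frac12,\\
G_k\le3\kappa(\tau_{k-1}+\tau_k),\qquad \sigma B_k+|b_k-1|\le C\eta_k .
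\end{gathered}$$

*Proof.* We have $\sigma\|v_j\|^2/G_{j+1}\le Kw_j$. Hence, if $c_1$ is small and $\sigma B_j\le2c_1$, then (2.6) yields

$$|D_{j+1}/G_{j+1}-1|\le C\sigma B_j\le\tfrac12,\qquad |b_j|\le CB_j. \tag{3.1}$$

Assume inductively that $B_{k-1}\le2\prod_{j<k}(1+C_1Kw_j)$. Then $\sigma B_{k-1}\le2c_1$, so (2.8) and (3.1) give

$$|\Delta_k|\le C\sigma B_{k-1}\big(G_k+\kappa(\tau_{k-1}+\tau_k)\big).$$

This is trivial for $k=0$. Also, $G_k=\Delta_k-g_k^Tv_k$ implies $G_k\le2|\Delta_k|+\kappa\tau_k$. For small $c_1$, these two inequalities give

$$G_k\le3\kappa(\tau_{k-1}+\tau_k),\qquad |\Delta_k|\le CB_{k-1}K(\tau_{k-1}+\tau_k).$$

In particular, $\sigma\le\sigma G_k/F_{k+1}\le3Kw_k$.

By (2.5), $|a_k-1|\le C\eta_k$. Thus $B_k\le2+C_1\eta_k$ for a constant $C_1$ independent of $c_1$. This closes the induction, and (3.1) holds for $j=k$. Finally, $\sigma B_k\le\sigma(2+C_1\eta_k)\le C\eta_k$, and

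$$|b_k-1|\le C(|a_k-1|+Kw_k+\sigma B_k)\le C\eta_k .\qquad\square$$

**Lemma 3.2.** *If $\sigma\Gamma\le c_1$ and $c_1$ is sufficiently small, then $P_j\le C(1+K)\Gamma^C$ for $0\le j\le N$.*

*Proof.* By (2.9) and Lemma 3.1,

$$P_{k+1}=b_k^2\frac{F_{k+1}}{F_k}P_k+\big(1+O(\sigma B_k)\big)\frac{F_{k+1}}{G_{k+1}}. \tag{3.2}$$

We take $c_1$ so small that the factor in parentheses lies in $[1/2,2]$. Then

$$P_{k+1}\le C\Gamma^2(P_k+1). \tag{3.3}$$

Adding (2.10) to (3.2), and omitting the index $k$, gives

$$J'-J=(b-1)p^Tx+(b^2-1)P+b(1+e)\big(1-b(1-e)\big)\tau\|p\|^2+O(\sigma B).$$

Here $\tau\|p\|^2\le1$, and $P/2\le J\le3P/2$ whenever $P\ge4$. Therefore

$$J_{k+1}\le(1+C\eta_k)J_k\qquad\text{if }P_k\ge4\text{ and }\eta_k\le1. \tag{3.4}$$

Let $M=16(1+K)\Gamma$. If $P_{k-1},P_k\ge M$, then (2.3) and (2.4) give $w_k\le3/M$. Hence $\eta_k\le1$ and $B_k\le2+C_1$. If also $P_{k-2}\ge M$, then $B_{k-1}\le2+C_1$, and (3.4) gives

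$$J_{k+1}\le(1+C_1Kw_k)^CJ_k. \tag{3.5}$$

Now suppose that $P_j\ge M$. Since $P_0=F_0/G_0\le1$, there is a last index $i<j$ with $P_i<M$. Apply (3.3) to the first $\min\{3,j-i\}$ steps after $i$, and (3.5) to the remaining steps. This gives $P_j\le CM\Gamma^C$. □

The two lemmas yield the complexity bound.

**Theorem 3.3.** *There is a constant $C_2\ge1$ with the following property. Put*

$$\Phi=(1+K/\varepsilon)\,\varepsilon^{-K},\qquad \ell=1+\log(1/\varepsilon),$$

*and suppose that $C_2\sigma\Phi^{C_2}\le1$. If a run has produced $x_N$ with $F_N\ge\varepsilon F_0$, then $d_N$ is a descent direction and*

$$N\le C_2\sqrt\kappa\,\Phi^{C_2}\ell. \tag{3.6}$$

*Proof.* Put $F_{-1}=F_0$ and $R_k=F_{k-1}/F_{k+1}$. Then $w_k\le2(R_k-1)$. The products of the $R_k$ over even $k<N$ and over odd $k<N$ are each at most $1/\varepsilon$.

Let $r=2C_1K$ and $R,R'\ge1$. If $r\ge1$, then $1+r(R-1)\le R^r$. If $r\le1$, then

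$$(1+r(R-1))(1+r(R'-1))\le1+r(RR'-1).$$

In both cases $\Gamma\le\Phi^{4C_1}$. For large $C_2$, the preceding lemmas therefore apply. They give $D_N>0$ and $\bar P:=\max_{k\le N}P_k\le C\Phi^C$.

We have $1-b_k^2F_{k+1}/F_k\le2|b_k-1|+\log(F_k/F_{k+1})$. Thus (3.2) implies

$$\frac{F_{k+1}}{2G_{k+1}}\le P_{k+1}-P_k+\bar P\left(2|b_k-1|+\log\frac{F_k}{F_{k+1}}\right).$$

Moreover, $\sum_k|b_k-1|\le C\Gamma\sum_kKw_k\le C\Gamma^2$. Summation gives

$$\sum_{k=1}^N\frac{F_k}{G_k}\le C\Phi^C\ell .$$

On the other hand, $G_k/F_k\le3\kappa\min\{1,w_k\}\le C\kappa\log R_k$, so

$$\sum_{k=1}^{N-1}\frac{G_k}{F_k}\le C\kappa\ell .$$

The Cauchy-Schwarz inequality gives $(N-1)^2\le C\kappa\Phi^C\ell^2$, which proves (3.6). □

If $K\le\varepsilon$, then $\Phi\le3$. Thus the classical order $\sqrt\kappa\,\ell$ is retained when $\sigma\le\varepsilon/\kappa$ and $\kappa$ is large.

## 4. Methods above the Critical Tolerance

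In this section $A=\operatorname{diag}(1,2,\kappa)$ and $H=\operatorname{diag}(1,2)$. We construct pairs of steps that increase $\log P_k$ by order $K/P_k$, but decrease $\log F_k$ by only $O(1/P_k)$. Once $P_k$ has order $\kappa$, Lemma 2.4 applies.

Write $g_k=(\gamma_k,h_k)$ and $p_k=(q_k,\pi_k)$, with $\gamma_k,q_k\in\mathbf R^2$. When $q_k\ne0$, put

$$Q_k=q_k^THq_k,\qquad u_k=\pi_k\sqrt{\kappa/Q_k}.$$

Then

$$\tau_k=\frac1{Q_k(1+u_k^2)},\qquad v_k=(\tau_kHq_k,\,z_k),\qquad z_k=\sqrt{\frac\kappa{Q_k}}\,\frac{u_k}{1+u_k^2}, \tag{4.1}$$

and $\|\tau_kHq_k\|^2\le2/Q_k$. Let $\psi_k$ be the angle between $q_k$ and $q_{k+1}$ in the inner product defined by $H$. The second identity in (2.7) becomes

$$u_ku_{k+1}=-\cos\psi_k-\frac{\mu e_k\|v_k\|^2}{\tau_kD_{k+1}\sqrt{Q_kQ_{k+1}}}. \tag{4.2}$$

Fix $\bar u,\bar\chi\in(0,1]$, depending only on $\omega,\nu$, such that

$$9|\mu|\bar u^2\le\tfrac12,\qquad |1-\omega|\bar\chi\le\tfrac14. \tag{4.3}$$

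Call an index $k$ *prepared* if $D_k>0$, $q_k\ne0$, and

$$|h_k|\le\|\gamma_k\|,\qquad |\Delta_k|\le(1+|\mu|+|\nu|)K/Q_k .$$

**Lemma 4.1.** *Let $\Lambda$ be sufficiently large. Suppose that $k$ is prepared and*

$$K\ge\Lambda,\qquad \Lambda K\le P_k\le\kappa/\Lambda,\qquad \bar u\le|u_k|\le3\bar u .$$

*Take $e_k=-\sigma$ and $e_{k+1}=\chi\sigma$, where $|\chi|\le\bar\chi$. Then $D_{k+1},b_k,b_{k+1}>0$, the index $k+2$ is prepared, and*

$$P_k+cK\le P_{k+2}\le2P_k,\qquad \log\frac{F_k}{F_{k+2}}\le\frac C{P_k}, \tag{4.4}$$

$$\frac{u_{k+2}}{u_k}=1+\mu\chi\lambda\frac K{P_k}+O\!\left(\frac1{P_k}+\sigma\right)\quad\text{for some }\lambda\in[c,C]. \tag{4.5}$$

*The constants do not depend on $\Lambda$.*

*Proof.* Relabel $k$ as $0$; we do not assume $d_0=-g_0$ in this proof. The statement is invariant under a common positive scaling of $x_0$ and $d_0$, so we may take $\|\gamma_0\|=1$. Put

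$$S=Q_0,\qquad \zeta=K/S,\qquad Z=z_0^2 .$$

Then $F_0\asymp1$ and $P_0\asymp S$. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$, uniformly in all other data. The hypotheses give

$$\zeta=o(1),\qquad \frac1S+\sigma=o(\zeta),\qquad Z\asymp\frac\kappa S\to\infty,\qquad \sigma Z=\frac{\zeta u_0^2}{(1+u_0^2)^2}\asymp\zeta .$$

*First step.* By (2.4) and (4.1), $\gamma_1=\gamma_0+o(1)$ and $h_1=(1+o(1))z_0$. Hence $G_1$ and $\|v_0\|^2$ both equal $(1+o(1))Z$. Equation (2.5) gives $g_1^Tg_0=O(\zeta)$ and $a_0=1+O(\sigma)$. By (2.6),

$$G_1-D_1=-\sigma Z(1-\nu+o(1)),\qquad D_1>0,\qquad b_0=1+O(\sigma). \tag{4.6}$$

By (2.7), $q_1=b_0q_0+O(1/Z)$. Thus $Q_1=(1+o(1))S$ and $\cos\psi_0=1+O(1/S)$. Now (4.2) gives

$$u_0u_1=-1+O(1/S+\sigma). \tag{4.7}$$

It follows from (4.1) that $\tau_1=(1+o(1))u_0^2\tau_0$ and $z_1=-(1+o(1))z_0$. Hence $v_0^Tv_1=-(1+o(1))Z$ and $\|v_1\|^2=(1+o(1))Z$. Substitution in (2.8) yields

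$$\Delta_1=-\sigma Z\big(1-\mu u_0^2+o(1)\big). \tag{4.8}$$

*Second step.* By (2.5),

$$g_2^Tg_1=-\sigma Z\big(1-\mu u_0^2+\chi+o(1)\big).$$

Also $\gamma_2=\gamma_0+o(1)$. Therefore $h_1h_2=g_2^Tg_1-\gamma_2^T\gamma_1=O(1)$, which gives $h_2=o(1)$ and $G_2=1+o(1)$. Equations (2.5) and (2.6) now imply $D_2=G_2+O(\sigma)>0$ and

$$b_1=1+\sigma Z\big(1-\mu u_0^2+(1-\omega)\chi+o(1)\big).$$

By (4.3), the expression in parentheses is at least $1/4+o(1)$. Consequently,

$$c\zeta\le b_1-1\le C\zeta. \tag{4.9}$$

Since $q_2=b_1q_1+O(1)$, we have $Q_2=(1+o(1))S$ and $\cos\psi_1=1+O(1/S)$. Thus (4.2) gives

$$u_1u_2=-1-\frac{\mu\chi\zeta\,(1+o(1))}{1+u_0^2}+O(1/S).$$

Dividing by (4.7) proves (4.5).

By (2.8), (2.3), and $\tau_j\le1/Q_j$,

$$|\Delta_2|\le O(\sigma)+K\big(|\mu|b_1\tau_2+|\nu|\sqrt{\tau_1\tau_2}\big)\le(|\mu|+|\nu|+o(1))K/Q_2 .$$

Hence the index $2$ is prepared.

Finally, (2.9) gives $\|p_{j+1}\|^2=b_j^2\|p_j\|^2+O(1)$ for $j=0,1$, and (2.4) gives $F_2=(1+O(1/S))F_0$. Therefore

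$$P_2=b_0^2b_1^2\big(1+O(1/S)\big)P_0 .$$

Together with (4.6) and (4.9), this proves (4.4). □

We next reach a prepared index from the standard start $d_0=-g_0$.

**Lemma 4.2.** *Choose $x_0$ so that $g_0=(1,1,-2\bar u\sqrt{3/\kappa})$, and take $e_0=-\sigma$, $e_1=0$. Suppose that $K$ and $\kappa$ are sufficiently large and $K\le\log^2\kappa$. Then $D_1,b_0,b_1>0$, the index $2$ is prepared, and*

$$P_2\asymp K^2,\qquad F_2\ge F_0/10,\qquad |u_2-2\bar u|\le\bar u/2 .$$

*Proof.* Limits are taken as $\kappa\to\infty$, uniformly for $1\le K\le\log^2\kappa$. We have $u_0=2\bar u$, $q_0\to-(1,1)/2$, $Q_0\to3/4$, and $Z=z_0^2\asymp\kappa$. Also $\gamma_1=O(1)$, $h_1=(1+o(1))z_0$, and $g_1^Tg_0=\sigma G_0$. Hence (4.6) holds, and $q_1=q_0+o(1)$. By (4.2), $u_0u_1\to-1$. As before, this gives $\tau_1=(1+o(1))u_0^2\tau_0$ and (4.8). In particular, $-\Delta_1\asymp K$.

Since $\tau_0+\tau_1\to4/3$,

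$$\gamma_2\to(1,1)-\tfrac23(1,2)=(1/3,-1/3).$$

From $g_2^Tg_1=\Delta_1$ we get $h_2=O(K/\sqrt\kappa)\to0$. Thus $D_2=G_2\to2/9$ and $F_2/F_0\to1/9$. Moreover, $\Delta_2=0$ and $b_1=1-\Delta_1/G_2\asymp K$.

As $q_2=b_1q_1+O(1)$, for large $K$ we obtain $Q_2\asymp K^2$ and $\cos\psi_1=1+O(K^{-2})$. By (4.2), $u_2=u_0(1+O(K^{-2})+o(1))$. All the assertions follow. □

**Theorem 4.3.** *There are constants $K_0,\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$. Suppose that $K\ge K_0$ if $\mu\ne0$, and that $K\ge K_0\log\kappa$ if $\mu=0$. Then some infinite run with $A=\operatorname{diag}(1,2,\kappa)$ satisfies*

$$f(x_k)\ge c\,\kappa^{-C/K}\exp(-Ck/\kappa)\,f(x_0)\qquad\text{for all }k\ge0. \tag{4.10}$$

*Proof.* A run remains admissible when $\sigma$ is increased, and $\kappa^{-C/K}\ge c$ for $K=\log^2\kappa$. We may therefore assume that $K\le\log^2\kappa$. Choose $\Lambda$ large, then $K_0\ge\Lambda$ large, and then $\kappa_0$ large. Start as in Lemma 4.2, so that $\Lambda K\le P_2<\kappa/(2\Lambda)$.

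Apply Lemma 4.1 repeatedly while $P_k<\kappa/(2\Lambda)$. When this inequality first fails, we still have $P_k\le\kappa/\Lambda$. We then apply the lemma once more with $\chi=0$.

By (4.4), $1/P_k\le(C/K)\log(P_{k+2}/P_k)$, and there are at most $C\kappa/(\Lambda K)$ pairs of steps. Summing over any initial portion of these pairs gives

$$\sum\frac1{P_k}\le\frac{C\log\kappa}K,\qquad \sum\sigma\le\frac C\Lambda. \tag{4.11}$$

We must choose $\chi$ so that $|u_k|$ remains in $[\bar u,3\bar u]$ until the last pair begins.

Suppose first that $\mu\neq0$. Take $\chi=\pm\bar\chi$, with $\mu\chi>0$ if $|u_k|\le2\bar u$ and $\mu\chi<0$ otherwise. The remainder in (4.5) is $O(K/(\Lambda P_k))$, so the term containing $\chi$ dominates it. Thus $|u_k|$ increases in the first case and decreases in the second, by a relative amount $O(1/\Lambda)$. It stays in the required interval.

If $\mu=0$, take $\chi=0$. By (4.5) and (4.11), the total change in $\log|u_k|$ is at most $C/K_0+C/\Lambda$. Again $|u_k|$ stays in the interval.

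The construction ends at an index $m$ with $e_{m-1}=0$ and $P_m\ge\kappa/(2\Lambda)$. By (4.4) and (4.11), $F_m\ge\kappa^{-C/K}F_0/10$. Use exact steps from then on, and apply Lemma 2.4. □

In this run every $b_k$ is positive, so the coefficient of $d_k$ in (2.2) is positive. The example therefore also applies when that coefficient is truncated from below at a nonpositive value, as in the nonnegative Hestenes-Stiefel method and in [4].

Combining the two bounds locates the threshold.

**Theorem 4.4.** *Fix $\omega,\nu$, and suppose that Assumptions 2.1-2.2 hold.*

*(i) For every $\varepsilon\in(0,1)$ and $\vartheta\in(0,1/2)$, there is $c_*>0$ such that, for all sufficiently large $\kappa$ and all $\sigma\le c_*(\log\kappa)/\kappa$, every run reaches $f(x_k)\le\varepsilon f(x_0)$ within $\kappa^{1/2+\vartheta}$ iterations.*

*(ii) If $\kappa\ge\kappa_0$ and $\sigma\ge K_0(\log\kappa)/\kappa$, then some run in three variables needs at least $c\kappa\log(c/\varepsilon)$ iterations to reach this accuracy, for every $\varepsilon\in(0,1)$.*

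*Proof.* For (i), take $c_*=\vartheta/(2C_2\ell)$ in Theorem 3.3. Then

$$\Phi^{C_2}\le(1+c_*\varepsilon^{-1}\log\kappa)^{C_2}\kappa^{\vartheta/2}.$$

For large $\kappa$, the hypothesis of that theorem holds, and the right side of (3.6) is less than $\kappa^{1/2+\vartheta}-1$. Part (ii) follows from (4.10), since $\kappa^{-C/K}\ge\exp(-C/K_0)$. □

## 5. Modified Dai-Liao and Li-Tang-Wei Methods

Now let $(\omega,\nu)=(0,1)$. Then $D_k=G_k$, so a run stops only at the minimizer, after which we set $F_k=0$. Define $E_k(\kappa,\sigma)$ as the supremum of $F_k/F_0$ over all dimensions and all runs satisfying Assumptions 2.1-2.2. Two more lemmas are needed to cover large and very small tolerances.

**Lemma 5.1.** *Every run satisfies $F_k\le\exp(-(1-\sigma^2)k/\kappa)F_0$.*

*Proof.* We may assume that $F_k>0$. For $j<k$,

$$d_{j+1}=-g_{j+1}+(p_jv_j^T-v_jp_j^T)g_{j+1}.$$

The matrix in parentheses is skew-symmetric, with squared spectral norm $\|p_j\|^2\|v_j\|^2-1$. Hence $\rho_j=\|d_j\|^2/G_j$ satisfies

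$$1\le\rho_{j+1}\le\|p_j\|^2\|v_j\|^2\le\frac{\kappa\tau_j}{F_j}\rho_j .$$

Since $\rho_0=1$, we get $\prod_{j<k}(\kappa\tau_j/F_j)\ge1$. The arithmetic-geometric mean inequality gives $\sum_{j<k}\tau_j/F_j\ge k/\kappa$. Now use (2.4). □

**Lemma 5.2.** *If $\kappa$ is sufficiently large and $\sigma\le\kappa^{-1/2}$, then $E_k(\kappa,\sigma)\ge c\sigma^2\kappa\exp(-Ck/\kappa)$ for all $k$.*

*Proof.* Put $m=\sqrt{\kappa/11}$ and $r=\sigma/(1+\sigma)$, so that $rm<1$. Let $A=5\sum_{i=0}^2\phi_i\phi_i^T$, where

$$\phi_0=(-1,m,0),\qquad \phi_1=(0,-m,rm),\qquad \phi_2=(0,0,1).$$

The dual basis is

$$\phi_0^*=(-1,0,0),\qquad \phi_1^*=(-1,-1/m,0),\qquad \phi_2^*=(rm,r,1),$$

and $A^{-1}=\frac15\sum\phi_i^*\phi_i^{*T}$. For large $\kappa$, we have $\operatorname{tr}A\le\kappa$ and $\operatorname{tr}A^{-1}\le1$. Thus Assumption 2.1 holds.

Take $g_0=(1,0,0)$, so that $F_0\le1$. Let $e_1=\sigma$, and let all other steps be exact. Direct substitution gives $g_1=(0,m,0)$, $p_1=\phi_1^*$, $v_1=\phi_1$, and

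$$g_2=\sigma m(0,-1,1),\qquad 2\sigma p_2=\left(-1-r,\ \frac{1-r}m,\ -\frac{1+r}m\right).$$

The inner products of $2\sigma p_2$ with $\phi_0,\phi_1,\phi_2$ are $2$, $-1-r^2$, and $-(1+r)/m$. Hence, as $\kappa\to\infty$, uniformly in $\sigma$,

$$\frac{v_2}{\sigma m}\to(0,6/5,0),\qquad \frac{g_3}{\sigma m}\to(0,1/5,1),\qquad b_2\to\frac3{13}.$$

It follows that $F_3\ge(g_3^T\phi_2^*)^2/5\ge c\sigma^2\kappa$. By (2.9), $\|p_3\|^2\ge b_2^2\|p_2\|^2\ge c/\sigma^2$. So $P_3\ge c\kappa$, and Lemma 2.4 applies at the index $3$. □

We also use the classical sharpness of the Chebyshev bound [16]. For each $k$, there is a problem satisfying Assumption 2.1 on which the linear conjugate gradient method has

$$\frac{F_k}{F_0}=T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)^{-2}\ge\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2k}, \tag{5.1}$$

where $T_k$ is the Chebyshev polynomial of degree $k$.

**Theorem 5.3.** *Let $0<\vartheta<1/2$, $0<\sigma\le1/4$, and $k\ge\kappa^{1/2+\vartheta}$, where $\kappa$ is sufficiently large. Let $W$ denote the right side of (1.3). For MDL and MLTW,*

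$$c\vartheta W\le1+\log\frac1{E_k(\kappa,\sigma)}\le CW,$$

*where $c$ and $C$ are absolute constants.*

*Proof.* We first prove the right inequality. Exact steps are admissible, so (5.1) gives the bound $Ck/\sqrt\kappa$. If $K\ge K_0$, then Theorem 4.3, with $\mu=1$, gives the bound $C(1+(\log\kappa)/K+k/\kappa)$. This suffices because

$$\frac{\log\kappa}K\le1+\frac{2\log(1/\sigma)}{1+K}.$$

If $K<K_0$, then Lemma 5.2 gives the bound $C(1+\log(1/\sigma)+k/\kappa)$, which also suffices.

For the left inequality, take any run with $F_k>0$. Put $\varepsilon=F_k/F_0$, and define $\ell$ and $\Phi$ as in Theorem 3.3. Lemma 5.1 gives

$$\ell\ge1+\frac k{2\kappa}. \tag{5.2}$$

We claim that

$$k\le C\sqrt\kappa\,\Phi^C\ell. \tag{5.3}$$

If $C_2\sigma\Phi^{C_2}\le1$, this is Theorem 3.3. Otherwise $\kappa=K/\sigma\le C_2\Phi^{C_2+1}$, and the claim follows from (5.2).

If $K\le\varepsilon$, then $\Phi\le3$, and (5.3) gives $\ell\ge ck/\sqrt\kappa\ge cW$.

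If $K>\varepsilon$, then $\log(1/K)\le\ell$. Also $\log\Phi\le(1+K)\ell$. Taking logarithms in (5.3) gives $\vartheta\log\kappa\le C(1+K)\ell$. Therefore

$$\log(1/\sigma)=\log\kappa+\log(1/K)\le C\vartheta^{-1}(1+K)\ell .$$

Together with (5.2), this gives $\ell\ge c\vartheta W$. □

In particular, for any fixed $\sigma\in(0,1/4]$, large $\kappa$, and small $\varepsilon$, Theorem 4.4 and Lemma 5.1 show that the worst-case complexity of MDL and MLTW on quadratics is $\Theta(\kappa\log(1/\varepsilon))$. This is the order of steepest descent.

These results concern exact arithmetic, unrestarted methods, and the worst admissible steplengths. They do not describe a particular line search routine, which may return exact steps on a quadratic. The lower bounds apply to the line search of [7] as stated there, while the upper bounds use the two-sided condition (1.2).
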